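# On the worst-case coverage of the Wald confidence zone based on the leading eigenvector of Tyler's shape estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider confidence zones for the leading eigenvector of the shape matrix in a $p$-variate elliptical model with known location. Paindaveine and Verdebout proposed a Wald zone based on Tyler's estimator, and proved that it has asymptotic level $1-\alpha$ in single-spiked models whose eigengap is large compared with $1/\sqrt n$. We study the smallest coverage probability of this zone over all shape matrices, as the sample size $n$ diverges with $p$ fixed. We show that the zone undercovers in low dimensions but, for $\alpha\le 0.1$, keeps exactly its nominal level once $p$ exceeds an explicit bound, without any condition on the eigengap. The 95% zone fails for $p\le 8$ and is uniformly valid for $p\ge 26$. For all sufficiently small $\alpha$, we settle every dimension but one: the zone fails below, and is uniformly valid above, the first dimension at which $\chi^2_{p-1,1-\alpha}\ge4\chi^2_{1,1-\alpha}$. This critical dimension is about $3.06\log(1/\alpha)$ as $\alpha\to0$. The proofs rest on a new tail inequality for the leading eigenvector of an arbitrary symmetric matrix observed with Gaussian noise.

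## 1 Introduction

Principal directions can be defined without moment assumptions in the elliptical model. There, the observations $\mathbf X_{n1},\ldots,\mathbf X_{nn}$ are independent $p$-vectors, $p\geq2$, with characteristic function $\mathbf t\mapsto\phi(\mathbf t'\mathbf V\mathbf t)$, where the *shape matrix* $\mathbf V$ is symmetric and positive definite with determinant one. We take the location to be known and equal to zero, and the generator $\phi$ to be such that $\mathbf X_{n1}\ne\mathbf 0$ almost surely. The parameter of interest is the unit eigenvector $\boldsymbol\theta_1$ associated with the largest eigenvalue of $\mathbf V$. When this eigenvalue is well separated from the others, inference on $\boldsymbol\theta_1$ is classical: [4] treated the Gaussian case, [16] the elliptical case, and [8] obtained optimal rank tests.

Paindaveine and Verdebout [14] studied the leading eigenvector $\hat{\boldsymbol\theta}_{n1}$ of Tyler's shape estimator [17] under *weak identifiability*, that is, when the eigengap vanishes as $n\to\infty$. With $\hat\lambda_{n1}>\hat\lambda_{n2}$ the two largest eigenvalues of this estimator, let

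$$T_n(\boldsymbol\theta):=\frac{np}{p+2}\,\frac{(\hat\lambda_{n1}-\hat\lambda_{n2})^2}{\hat\lambda_{n1}\hat\lambda_{n2}}\,\big\{1-(\hat{\boldsymbol\theta}_{n1}'\boldsymbol\theta)^2\big\}.$$

They proposed the confidence zone

$$C_n^{1-\alpha}:=\{\boldsymbol\theta\in\mathcal S^{p-1}:T_n(\boldsymbol\theta)\le c_{p,\alpha}\},\qquad c_{p,\alpha}:=\chi^2_{p-1,1-\alpha},\tag{1}$$

which is either a pair of spherical caps centered at $\pm\hat{\boldsymbol\theta}_{n1}$ or the whole sphere. For single-spiked shapes $\mathbf V_n\propto\mathbf I_p+\delta_n\xi\boldsymbol\theta_1\boldsymbol\theta_1'$, they proved that it has asymptotic level $1-\alpha$ when $\sqrt n\delta_n\to\infty$. They also proved that $\hat{\boldsymbol\theta}_{n1}$ is inconsistent when $\delta_n=O(1/\sqrt n)$.

A practitioner does not know which regime applies. We therefore ask whether the zone (1), left unmodified, can be valid in all of them. For $c>0$, put

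$$\beta_p(c):=\limsup_{n\to\infty}\ \sup_{\mathbf V,\phi}\ \mathrm P_{\mathbf V,\phi}[T_n(\boldsymbol\theta_1)>c],$$

where the supremum is over all generators and all shape matrices with a simple largest eigenvalue. We call $C_n^{1-\alpha}$ *honest* if $\beta_p(c_{p,\alpha})\le\alpha$.

The closest earlier work suggests a negative answer. The zone (1) consists of the smallest caps about $\pm\hat{\boldsymbol\theta}_{n1}$ that contain the acceptance region of the Tyler-based version of Anderson's test. Paindaveine, Remy and Verdebout [13] showed that, near sphericity and for $p=2$, Anderson's statistic is asymptotically $4\chi^2_1$ rather than $\chi^2_1$. Their simulations show that overrejection worsens with the dimension, the 5% test having asymptotic size above 92% for $p=10$. Validity under arbitrarily weak identifiability has been obtained for tests of score type instead [11, 12, 13]. The intervals of [2, 6] for linear functions of eigenvectors allow small eigengaps, but still require a lower bound on them.

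We show that the dimension has the opposite effect on (1). The zone is not honest in low dimensions, whereas, for $\alpha\le0.1$, it is honest as soon as $c_{p,\alpha}\ge8\log(5/\alpha)$. As $\alpha\to0$, we also obtain an equivalent of its worst-case non-coverage probability that is uniform in $p$, and we locate the transition up to a single dimension.

Section 2 reduces the problem to a Gaussian matrix model. Section 3 gives the tail inequality in that model and derives the main results. Section 4 evaluates them at the usual confidence levels and says what remains open. Proofs are in the appendix.

We use the following notation. We write $\bar F_q(c):=\mathrm P[\chi^2_q>c]$, and $\chi^2_{q,1-\alpha}$ for the solution of $\bar F_q(c)=\alpha$. The standard normal distribution function is $\Phi$, and $\bar\Phi:=1-\Phi$. For a symmetric matrix $\mathbf A$, $\lambda_j(\mathbf A)$ is its $j$th largest eigenvalue and $\|\mathbf A\|_F$ its Frobenius norm. The first vector of the canonical basis is $\mathbf e_1$, and $x_+:=\max(x,0)$. Finally, $\mathbf G$ is a symmetric random matrix whose entries on and above the diagonal are independent, $\mathcal N(0,2)$ on the diagonal and $\mathcal N(0,1)$ above it.

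## 2 The confidence zone under weak identifiability

Tyler's estimator $\hat{\mathbf V}_n$ is the shape matrix that solves

$$\frac pn\sum_{i=1}^n\frac{\mathbf X_{ni}\mathbf X_{ni}'}{\mathbf X_{ni}'\hat{\mathbf V}_n^{-1}\mathbf X_{ni}}=\hat{\mathbf V}_n.$$

It is affine-equivariant and its distribution does not depend on $\phi$. Moreover, when $\mathbf V=\mathbf I_p$,

$$\tau_n^{-1}(\hat{\mathbf V}_n-\mathbf I_p)\to_{\mathcal D}\mathbf G-\frac{\operatorname{tr}\mathbf G}{p}\,\mathbf I_p,\qquad\tau_n:=\Big(\frac{p+2}{np}\Big)^{1/2};\tag{2}$$

see [17] and Proposition 1 in [14]. These are the only properties of $\hat{\mathbf V}_n$ that we use.

For a symmetric matrix $\mathbf Y$ with a simple largest eigenvalue and corresponding unit eigenvector $\mathbf u$, define

$$T(\mathbf Y):=\{\lambda_1(\mathbf Y)-\lambda_2(\mathbf Y)\}^2\,\{1-(\mathbf u'\mathbf e_1)^2\}.$$

Let $\gamma_p(c):=\sup_{\mathbf M}\mathrm P[T(\mathbf M+\mathbf G)>c]$, where the supremum is over

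$$\mathbf M=\operatorname{diag}(0,-\nu_1,\ldots,-\nu_{p-1}),\qquad0\le\nu_1\le\cdots\le\nu_{p-1}.\tag{3}$$

Any symmetric matrix takes this form after a rotation and the addition of a multiple of $\mathbf I_p$.

**Proposition 1** *For any $p\ge2$ and $c>0$,*

$$\max\{\bar F_{p-1}(c),\bar F_1(c/4)\}\le\beta_p(c)\le\max\{\bar F_{p-1}(c),\gamma_2(c),\ldots,\gamma_p(c)\}.$$

The lower bound comes from two configurations. With one well-separated spike, $T_n(\boldsymbol\theta_1)$ is asymptotically $\chi^2_{p-1}$. With two nearly tied eigenvalues well above the others, it has the $4\chi^2_1$ limit found in [13] for $p=2$. The second limit does not depend on $p$, while $c_{p,\alpha}$ grows with $p$. The difficulty is to show that no other spectrum is substantially worse than these two.

## 3 Worst-case coverage and the critical dimension

The key step is the following inequality in the Gaussian model.

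**Proposition 2** *(i) For any $p\ge2$ and $c>0$,*

$$\gamma_p(c)\le\max\big\{\bar F_{p-1}(c),\ 4e^{-c/8}+(4/3)^{(p-2)/2}e^{-c/4}\big\}.$$

*(ii) There is a function $\eta$, not depending on $p$, with $\eta(c)\to0$ as $c\to\infty$, such that, for $2\le p\le c/2$,*

$$\gamma_p(c)\le\max\big\{\bar F_{p-1}(c),\ (1+\eta(c))\bar F_1(c/4)\big\}.$$

For comparison, the $\sin2\theta$ theorem of Davis and Kahan [7] bounds $(\mathbf u'\mathbf e_1)^2\,T(\mathbf M+\mathbf G)$ by a $\chi^2_{p-1}$ variable. This says little when $\mathbf u$ is nearly orthogonal to $\mathbf e_1$, as it may be under weak identifiability. The random perturbation bounds of [9, 10] involve population eigengaps and are not designed to give exact levels. In Proposition 2, no eigengap appears and $\bar F_{p-1}(c)$ carries no constant factor or remainder. This is what honesty requires.

**Theorem 1** *Fix $p\ge2$ and $\alpha\in(0,1)$.*

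*(i) If $c_{p,\alpha}<4\chi^2_{1,1-\alpha}$, then $C_n^{1-\alpha}$ is not honest.*

*(ii) If $\alpha\le0.1$ and $c_{p,\alpha}\ge8\log(5/\alpha)$, then $C_n^{1-\alpha}$ is honest, and $\beta_p(c_{p,\alpha})=\alpha$.*

*(iii) If $\alpha\le0.1$, then replacing $c_{p,\alpha}$ with $\max\{c_{p,\alpha},8\log(5/\alpha)\}$ in (1) gives an honest zone in every dimension.*

Thus, in large enough dimensions, the zone keeps its level even in the regimes where its center is inconsistent. The next result, our main one, shows that for small $\alpha$ the obstruction in Theorem 1(i) is essentially the only one. Define the *critical dimension*

$$p_\alpha:=\min\{p\ge2:\chi^2_{p-1,1-\alpha}\ge4\chi^2_{1,1-\alpha}\}.$$

**Theorem 2** *(i) There is $\alpha_0>0$ such that, for any $\alpha\le\alpha_0$, the zone $C_n^{1-\alpha}$ is honest for every $p>p_\alpha$ and is not honest for any $p<p_\alpha$.*

*(ii) As $\alpha\to0$,*

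$$\sup_{p\ge2}\left|\frac{\beta_p(c_{p,\alpha})}{\max\{\alpha,\ \mathrm P[4\chi^2_1>c_{p,\alpha}]\}}-1\right|\to0.$$

*(iii) As $\alpha\to0$, $p_\alpha\sim(8/\rho)\log(1/\alpha)$, where $\rho\approx2.615$ is the root in $(1,\infty)$ of $1+\log\rho=3\rho/4$.*

In particular, for fixed $p$, the worst-case non-coverage probability is $\alpha^{1/4+o(1)}$ as $\alpha\to0$. No dimension makes the zone honest at all confidence levels at once.

## 4 Numerical illustration

The values in this section come from chi-square and normal distribution functions, and involve no simulation. Table 1 gives the dimensions that Theorem 1 settles.

**Table 1** Dimensions in which $C_n^{1-\alpha}$ is proved to fail and proved to be honest.

| $1-\alpha$ | $4\chi^2_{1,1-\alpha}$ | $8\log(5/\alpha)$ | Not honest | Honest |
|---|---|---|---|---|
| 90% | 10.82 | 31.30 | $p\le7$ | $p\ge24$ |
| 95% | 15.37 | 36.84 | $p\le8$ | $p\ge26$ |
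| 99% | 26.54 | 49.72 | $p\le13$ | $p\ge31$ |
| 99.9% | 43.31 | 68.14 | $p\le19$ | $p\ge38$ |

Table 2 quantifies the failure in low dimensions. For $p\ge3$, the shape matrices behind these values are not single-spiked.

**Table 2** Upper bound, from Proposition 1, on the asymptotic worst-case coverage of the 95% zone.

| $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Bound | 0.673 | 0.779 | 0.838 | 0.876 | 0.904 | 0.924 | 0.939 |

Our proof does not give an explicit $\alpha_0$, so the dimensions between the last two columns of Table 1 remain open. We conjecture that the zone is honest in all of them, and in particular that the 95% zone is honest if and only if $p\ge9$.

## Appendix

**Proof of Proposition 1.** Take any sequence of shape matrices. By equivariance and the scale invariance of $T_n$, we may assume that they are proportional to $\boldsymbol\Lambda_n=\operatorname{diag}(\lambda_{n1},\ldots,\lambda_{np})$, with $1=\lambda_{n1}>\lambda_{n2}\ge\cdots\ge\lambda_{np}$. We may then replace $\hat{\mathbf V}_n$ with

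$$\mathbf S_n:=\boldsymbol\Lambda_n^{1/2}(\mathbf I_p+\tau_n\mathbf G_n)\boldsymbol\Lambda_n^{1/2},$$

where $\mathbf G_n$ has the weak limit in (2). After multiplying $\mathbf S_n$ by $\exp(\tau_n\zeta)$, with $\zeta\sim\mathcal N(0,2/p)$ independent, we may take this limit to be $\mathbf G$. By Skorokhod's representation, we may assume that $\mathbf G_n\to\mathbf G$ almost surely.

It suffices to consider subsequences along which $(1-\lambda_{n,j+1})/\tau_n\to\nu_j\in[0,\infty]$ for $j=1,\ldots,p-1$.

Assume first that $\nu_1<\infty$, and let $k-1$ be the number of finite $\nu_j$'s. The upper-left $k\times k$ block of $(\mathbf S_n-\mathbf I_p)/\tau_n$ converges to a matrix $\mathbf Y$ distributed as $\mathbf M+\mathbf G$ in dimension $k$. The other diagonal entries tend to $-\infty$, and all off-diagonal entries are bounded. The two largest eigenvalues are therefore bounded, and the last $p-k$ coordinates of the corresponding unit eigenvectors tend to zero. Hence limit points of these two eigenpairs are orthonormal eigenpairs of $\mathbf Y$. By interlacing, they are the two leading ones. Thus

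$$T_n(\mathbf e_1)\to T(\mathbf Y)\quad\text{almost surely}.\tag{4}$$

Since $T$ is positively homogeneous of degree two and $\mathbf Y$ has a density, $\mathrm P[T(\mathbf Y)=c]=0$. The non-coverage probability therefore converges to $\mathrm P[T(\mathbf Y)>c]\le\gamma_k(c)$.

Assume now that $\nu_1=\infty$. Let $\mathbf b_n$ be the first column of $\mathbf S_n$ without its first entry, and $\mathbf D_n$ the lower-right block of size $p-1$. We have

$$\lambda_j(\mathbf S_n)=\lambda_{nj}(1+O(\tau_n)),\qquad\lambda_1(\mathbf D_n)=\lambda_{n2}(1+O(\tau_n)),\qquad\|\mathbf b_n\|^2\le\tau_n^2\lambda_{n2}\sum_{j\ge2}(\mathbf G_n)_{1j}^2.$$

The eigenvector equation bounds $1-(\hat{\boldsymbol\theta}_{n1}'\mathbf e_1)^2$ by $\|\mathbf b_n\|^2/\{\lambda_1(\mathbf S_n)-\lambda_1(\mathbf D_n)\}^2$. Since $\tau_n=o(1-\lambda_{n2})$, it follows that $\limsup_nT_n(\mathbf e_1)\le\sum_{j\ge2}G_{1j}^2\sim\chi^2_{p-1}$. This proves the upper bound.

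The lower bound $\bar F_{p-1}(c)$ follows from Theorem 1(i) in [14]. For the other one, take $\lambda_{n2}=1-1/n$ and $\lambda_{nj}=1/2$ for $j\ge3$. Then (4) holds with $k=2$ and $\mathbf Y=\mathbf G$. The squared eigengap $(G_{11}-G_{22})^2+4G_{12}^2$ is $4\chi^2_2$, and the leading axis is uniform and independent of it. Hence $T(\mathbf Y)\sim4\chi^2_1$. □

The proof of Proposition 2 requires some notation and five lemmas. Fix $\mathbf M$ as in (3), put $q:=p-1$ and $t:=\sqrt c$, and write

$$\mathbf A(a,\mathbf b,\mathbf x):=\begin{pmatrix}a&\mathbf b'\\\mathbf b&\operatorname{diag}(\mathbf x)\end{pmatrix}.$$

Let $\mathbf D$ be the lower-right $q\times q$ block of $\mathbf M+\mathbf G$, with eigenvalues $x_1>\cdots>x_q$. Diagonalizing $\mathbf D$ turns $\mathbf M+\mathbf G$ into $\mathbf Y:=\mathbf A(a,\mathbf b,\mathbf x)$ and leaves $T$ unchanged. Here $a\sim\mathcal N(0,2)$, $\mathbf b\sim\mathcal N(\mathbf 0,\mathbf I_q)$ and $\mathbf D$ are independent.

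Let $\mathbf b_-$ and $\mathbf x_-$ be $\mathbf b$ and $\mathbf x$ without their first entries, and let $\mathbf Y_-:=\mathbf A(a,\mathbf b_-,\mathbf x_-)$. Put $T:=T(\mathbf Y)$, $\ell_j:=\lambda_j(\mathbf Y)$, $m_j:=\lambda_j(\mathbf Y_-)$ and

$$W:=x_1-m_1,\qquad U:=a-x_1.$$

Note that $W$ is independent of $b_1$, and that $U$ is independent of $\mathbf b$. For $\varepsilon\in[0,1]$, let

$$Q_\varepsilon:=(1+\varepsilon)b_1^2+(1-\varepsilon/2)\|\mathbf b_-\|^2,\qquad H(\varepsilon):=\mathrm P[Q_\varepsilon>c].$$

Finally, let $\varepsilon(U):=1$ if $U\le0$. If $U>0$, let $\varepsilon(U)$ be the solution in $(0,1)$ of $U=t(1-\varepsilon)/\sqrt\varepsilon$.

**Lemma 1** *Almost surely, (i) $T\le W^2+3b_1^2$, and (ii) if $W\le0$ and $Q_{\varepsilon(U)}\le c$, then $T\le c$.*

**Proof of Lemma 1.** Almost surely, all $b_j$ are non-zero, so that $k:=\ell_1-x_1>0$. Let $g:=\ell_1-\ell_2$, and let $(u_0,u_1,\ldots,u_q)'$ be the leading unit eigenvector of $\mathbf Y$. Then $u_j=u_0b_j/(\ell_1-x_j)$ for $j\ge1$.

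With $\mathbf u_-:=(u_0,u_2,\ldots,u_q)'$, the eigenvector equation gives $\mathbf u_-'(\ell_1\mathbf I_q-\mathbf Y_-)\mathbf u_-=b_1u_0u_1=ku_1^2$. Since $\ell_1-m_1=k+W\ge0$, we obtain

$$(k+W)u_0^2\le(k+W)(1-u_1^2)\le ku_1^2.$$

Together with $u_0^2=k^2u_1^2/b_1^2$, this yields

$$r:=\frac{k(k+W)}{b_1^2}\in[0,1],\qquad u_0^2\ge\frac{k^2(k+W)}{b_1^2(2k+W)}.\tag{5}$$

Ky Fan's maximum principle gives $\ell_1+\ell_2\ge x_1+m_1$, that is, $g\le2k+W$. Hence

$$T\le(2k+W)^2(1-u_0^2)\le W^2+(4r-r^2)b_1^2\le W^2+3b_1^2,$$

which is (i).

For (ii), write $\varepsilon:=\varepsilon(U)$, $S:=1-u_0^2$, $v_1:=b_1^2/k^2$ and $v_2:=\sum_{j\ge2}b_j^2/(\ell_1-x_j)^2$. Then $v_1+v_2=S/(1-S)$. From $r\le1$ and the first row of the eigenvector equation,

$$g\le2k+W\le k(1+v_1),\qquad k=U+kv_1+\sum_{j\ge2}\frac{b_j^2}{\ell_1-x_j}.\tag{6}$$

We claim that $g\le(1+\varepsilon)k$. If $U\le0$, this follows from $W\le0$. If $U>0$, then (6) gives $U\le|b_1|(1-v_1)/\sqrt{v_1}$. Since $|b_1|\le t$ and $v\mapsto(1-v)/\sqrt v$ is decreasing, we get $v_1\le\varepsilon$, and the claim follows from (6).

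Suppose that $S\ge\varepsilon/2$. We also have $g\le k(1+v_1)\le k/(1-S)$ and, by interlacing, $g\le\ell_1-x_j$ for $j\ge2$. Therefore

$$T=(1-S)g^2(v_1+v_2)\le(1+\varepsilon)b_1^2+(1-S)\|\mathbf b_-\|^2\le Q_\varepsilon\le c.$$

Suppose that $S<\varepsilon/2$, so that $v_1+v_2<\varepsilon/(2-\varepsilon)$. By (6) and the Cauchy–Schwarz inequality,

$$g\le U+2|b_1|\sqrt{v_1}+\|\mathbf b_-\|\sqrt{v_2}\le U+t\Big(\frac{4v_1}{1+\varepsilon}+\frac{2v_2}{2-\varepsilon}\Big)^{1/2}\le t\,\frac{1-\varepsilon}{\sqrt\varepsilon}+t\sqrt{2\varepsilon}.$$

The last step uses $2/(2-\varepsilon)\le4/(1+\varepsilon)$ and $(1+\varepsilon)(2-\varepsilon)\ge2$. Thus $\sqrt T=g\sqrt S\le t\{(1-\varepsilon)/\sqrt2+\varepsilon\}\le t$. □

The next lemma is an extremal property of Gaussian quadratic forms, of the kind studied in [15].

**Lemma 2** *For any $\varepsilon\in[0,1]$,*

*(i) $H(\varepsilon)\le\{4/(2+\varepsilon)\}^{(q-1)/2}e^{-c/4}$;*

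*(ii) $H(\varepsilon)\le\max\{\bar F_q(c),H(1),\bar F_3(c/2)\}$.*

**Proof of Lemma 2.** For (i), bound $1+\varepsilon$ by $2$, condition on $\mathbf b_-$, and use the inequality $\mathrm P[b_1^2>y]\le e^{-y/2}$, valid for all real $y$.

Part (ii) is clear for $q\le3$, since $Q_\varepsilon\le2\|\mathbf b\|^2$. Let then $q\ge4$, and put $d:=(1+\varepsilon)(2-\varepsilon)$. Write $H(\varepsilon)$ as an integral over the value of $b_1^2$, differentiate in $\varepsilon$, and substitute $v=(1+\varepsilon)b_1^2/c$. This shows that $H'(\varepsilon)$ is a positive multiple of

$$\int_0^1(3v-1-\varepsilon)\,v^{-1/2}(1-v)^{(q-3)/2}e^{\vartheta v}\,dv,\qquad\vartheta=\vartheta(\varepsilon):=\frac{3c\varepsilon}{2d}.$$

So $H'(\varepsilon)$ has the sign of $\psi(\varepsilon):=\mu(\vartheta(\varepsilon))-(1+\varepsilon)/3$, where $\mu(\vartheta)$ is the mean of the density on $(0,1)$ proportional to $v^{-1/2}(1-v)^{(q-3)/2}e^{\vartheta v}$.

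The variance of this density is $\mu'(\vartheta)$. Since the derivative of $v^{1/2}(1-v)^{(q-1)/2}e^{\vartheta v}$ integrates to zero, we get

$$\mu'=\mu(1-\mu)-\frac{q\mu-1}{2\vartheta}.$$

Also, $\vartheta'(\varepsilon)=3c(2+\varepsilon^2)/(2d^2)$. At any zero $\varepsilon>0$ of $\psi$, we thus have

$$\psi'(\varepsilon)=\frac{2+\varepsilon^2}{6d}\{c-R(\varepsilon)\},\qquad R(\varepsilon):=q-2+\frac{q-3}{\varepsilon}+\frac{8+2\varepsilon}{2+\varepsilon^2}.$$

The function $R$ is strictly decreasing on $(0,1]$, because the derivative of its last term is less than $1$ and that of $(q-3)/\varepsilon$ is at most $-1$.

Suppose that $H$ exceeds $\max\{H(0),H(1)\}$ somewhere. Then $\psi$ is positive at some point and negative at a later one. Since $\psi(0)=1/q-1/3<0$, it has zeros $0<\varepsilon_-<\varepsilon_+<1$ with $\psi'(\varepsilon_-)\ge0\ge\psi'(\varepsilon_+)$. This gives $R(\varepsilon_-)\le c\le R(\varepsilon_+)$, a contradiction. As $H(0)=\bar F_q(c)$, (ii) follows. □

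The next two lemmas use Dyson's Brownian motion, which was applied to matrix perturbation bounds in [9]; the joint motion of consecutive minors is studied in [1]. Let $\mathbf G(s)$, $s\geq0$, be a symmetric matrix Brownian motion with $\mathbf G(1)$ distributed as $\mathbf G$. If $\mathbf X(s)$ is $\mathbf G(s)$ plus an adapted absolutely continuous process, then, as long as its eigenvalues are distinct, Itô's formula gives

$$d\lambda_j=\mathbf w_j'(d\mathbf X)\mathbf w_j+\sum_{i\ne j}\frac{ds}{\lambda_j-\lambda_i},\tag{7}$$

where the $\mathbf w_j$ are unit eigenvectors. For $\mathbf X(s)=\mathbf X(0)+\mathbf G(s)$, this is Dyson's equation, driven by independent Brownian motions with variance $2s$. From distinct initial values, it has a unique global strong solution, which is unique in law and has no collisions ([3], Theorem 4.3.2 and Lemma 4.3.3).

**Lemma 3** *For any $w\ge0$, $\mathrm P[W>w]\le2\,\mathrm P[U\le0]\,e^{-w^2/8}$.*

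**Proof of Lemma 3.** By continuity, we may assume that $0<\nu_1<\cdots<\nu_q$. Let $\mathbf G(s)$ be of size $q$, and let $Z_0$ be an independent standard Brownian motion. Consider the system

$$dx_1=\sqrt2\,dZ_0+(\operatorname{tr}\mathbf R)\,ds,\qquad d\mathbf Y_-=d\mathbf G-\operatorname{diag}(0,\mathbf R)\,ds,\qquad\mathbf R:=(x_1\mathbf I_{q-1}-\mathbf C)^{-1},$$

where $\mathbf C$ is the lower-right block of $\mathbf Y_-$ of size $q-1$. Start it from $x_1(0)=-\nu_1$ and $\mathbf Y_-(0)=\operatorname{diag}(0,-\nu_2,\ldots,-\nu_q)$. For $q=1$, the terms in $\mathbf R$ are absent.

The coefficients are locally Lipschitz while $x_1>\lambda_1(\mathbf C)$. By (7), $x_1$ and the eigenvalues $x_2>\cdots>x_q$ of $\mathbf C$ together solve Dyson's equation. They neither collide nor explode, so the system has a global solution, and $\mathbf x(1)$ is distributed as the spectrum of $\mathbf D$.

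Let $a(s)$ be the upper-left entry of $\mathbf Y_-(s)$, and define $m_j(s)$, $W(s)$ and $U(s)$ as before. The first row of $\mathbf Y_-$ is a Brownian motion independent of $(x_1,\mathbf C)$. Diagonalizing $\mathbf C(1)$ therefore shows that $(W(1),U(1))$ is distributed as $(W,U)$.

By Girsanov's theorem, applied until $\|\mathbf R\|_F$ reaches an arbitrary level, the eigenvalues $m_j$ do not collide either. Let $\mathbf w_1$ be the leading unit eigenvector of $\mathbf Y_-$. Then (7) gives $dW=2\,dZ+h\,ds$, where $Z$ is a standard Brownian motion and

$$h=\sum_{j=2}^q\frac1{x_1-x_j}-\sum_{j=2}^q\frac1{m_1-m_j}+\mathbf w_1'\operatorname{diag}(0,\mathbf R)\mathbf w_1.$$

Suppose that $W>0$. By interlacing, $x_j\le m_{j-1}$ for $j\ge2$. Hence $x_1-x_2\ge W$, and $x_1-x_j\ge m_1-m_{j-1}$ for $j\ge3$. The difference of the two sums is thus at most $1/W$, and so is the last term. We conclude that

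$$h\le2/W\quad\text{whenever }W>0.$$

Let $\sigma$ be the first time at which $W=0$; recall that $W(0)<0$. On $\{\sigma\le1\}$, let $B$ solve $dB=2\,dZ+2\,ds/B$ for $s\ge\sigma$, with $B(\sigma)=b_0>0$. Then $B/2$ is a two-dimensional Bessel process, which stays positive. The difference $W-B$ is continuously differentiable, starts below zero, and decreases whenever it is positive. Hence $W\le B$ after time $\sigma$. Letting $b_0\to0$ gives

$$\mathrm P[W(1)>w]\le\mathrm P[\sigma\le1]\,e^{-w^2/8}.$$

Finally, $m_1\ge a$ implies $U(\sigma)\le0$, and $U$ is a multiple of a Brownian motion plus a non-increasing process. Therefore $\mathrm P[U(1)\le0]\ge\mathrm P[\sigma\le1]/2$. □

**Lemma 4** *For $j=1,\ldots,q$, $\mathrm E[(x_j-\ell_{j+1})^2]\le2j+6$.*

**Proof of Lemma 4.** By continuity, we may assume that $\mathbf M$ has distinct eigenvalues. Let $\ell_i(s)$ and $x_i(s)$ be the eigenvalues of $\mathbf M+\mathbf G(s)$ and of its lower-right block. The process $\Delta:=x_j-\ell_{j+1}$ is non-negative and starts at zero.

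By interlacing, $x_j-x_i\ge\ell_{j+1}-\ell_i$ for $i\ge j+2$. So, by (7), the drift of $\Delta$ is at most

$$\frac1{x_j-x_{j+1}}+\sum_{i\le j}\frac1{\ell_i-\ell_{j+1}},$$

where the first term is absent if $j=q$. Each denominator is at least $\Delta$.

The quadratic variation of $\Delta$ grows at rate $2\|\mathbf v\mathbf v'-\mathbf w\mathbf w'\|_F^2\le4$, for some unit vectors $\mathbf v$ and $\mathbf w$. Hence the drift of $\Delta^2$ is at most $2(j+1)+4$. Localization and Fatou's lemma give the result. □

Lemmas 1–3 suffice for Proposition 2(i). Part (ii) needs the sharp tail of $W$, for which we use three standard facts ([5], Chapters 3, 5 and 10). If $f$ is a $\kappa$-Lipschitz function of a standard normal vector, then $\operatorname{Var}f\le\mathrm E\|\nabla f\|^2$ (Poincaré's inequality) and, for $r\ge0$,

$$\mathrm P[f-\mathrm Ef\ge r]\le e^{-r^2/(2\kappa^2)},\tag{8}$$

$$\mathrm P[f>y]=\bar\Phi(z)\quad\Longrightarrow\quad\mathrm P[f>y-\kappa r]\ge\bar\Phi(z-r).\tag{9}$$

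We regard our variables as functions of the standardized entries of $(a,\mathbf b,\mathbf D)$. By the Hoffman–Wielandt inequality, the vectors $(a,x_1)$ and $(x_1,m_1,\ldots,m_q)$ are $\sqrt2$-Lipschitz. Hence $U$ and $W$ are $2$-Lipschitz, and $x_1-(m_1+m_2)/2$ is $\sqrt3$-Lipschitz.

**Lemma 5** *As $w\to\infty$, $\mathrm P[W>w]\le(1+o(1))\bar\Phi(w/2)$, uniformly in $q\le2w^2$ and in $\mathbf M$.*

**Proof of Lemma 5.** For $q=1$, $W\sim\mathcal N(-\nu_1,4)$, so let $q\ge2$. All constants and remainders below are uniform in $q$ and $\mathbf M$.

By interlacing, $W\le x_1-(m_1+m_2)/2\le x_1-\ell_3$. If $\mathrm E[x_1-\ell_3]\le w/10$, then (8) gives

$$\mathrm P[W>w]\le e^{-0.135w^2}=o(\bar\Phi(w/2)).$$

We may therefore assume that $\mathrm E[x_1-\ell_3]>w/10$. We first show that, in this case,

$$\mathrm E[W_+^2]\le2+o(1/w).\tag{10}$$

Let $y_2>\cdots>y_q$ be the eigenvalues of the lower-right block of $\mathbf D$ of size $q-1$. Diagonalizing this block turns $\mathbf D$ into $\mathbf A(\tilde a-\nu_1,\tilde{\mathbf b},\mathbf y)$. Here $(\tilde a,\tilde{\mathbf b})$, $(a,\mathbf b_-)$ and $\mathbf y$ are independent, and the first two have the same distribution. Lemma 4, applied to $\mathbf M+\mathbf G$ with $j=2$ and to $\mathbf D+\nu_1\mathbf I_q$ with $j=1$, gives

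$$\mathrm E[x_1-y_2]=\mathrm E[x_1-\ell_3]-\mathrm E[x_2-\ell_3]-\mathrm E[y_2-x_2]\ge w/10-6.\tag{11}$$

Let $x_1^*$ be the largest eigenvalue of $\mathbf A(a-\nu_1,\mathbf b_-,\mathbf y)$, with unit eigenvector $(u_0^*,u_2^*,\ldots,u_q^*)'$. Given $\mathbf y$, the variables $x_1$ and $x_1^*$ are independent and identically distributed. Using this eigenvector as a test vector for $\mathbf Y_-$ gives

$$W\le x_1-x_1^*+K,\qquad K:=\sum_{j\ge2}(u_j^*)^2(y_j-x_j)\ge0.\tag{12}$$

Put $J:=\sum_{j\ge2}\tilde b_j^2/(x_1-y_j)^2$, $\tilde S:=J/(1+J)$ and $s:=(\mathrm E\tilde S)^{1/2}$. The squared gradient of $x_1$ with respect to $(\tilde a/\sqrt2,\tilde{\mathbf b})$ is $2(1-\tilde S)^2+4\tilde S(1-\tilde S)=2(1-\tilde S^2)$. By symmetry and Poincaré's inequality,

$$\mathrm E[(x_1-x_1^*)_+^2]=\mathrm E[\operatorname{Var}(x_1\mid\mathbf y)]\le2(1-s^4).\tag{13}$$

To bound $K$, take traces and use the eigenvector equation for $x_1$:

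$$\sum_{j\ge2}(y_j-x_j)=x_1-\tilde a+\nu_1=\sum_{j\ge2}\frac{\tilde b_j^2}{x_1-y_j}\le\|\tilde{\mathbf b}\|\sqrt{(1+J)\tilde S}.$$

Consider the event on which $x_1-y_2$ and $x_1^*-y_2$ are at least $w/20$, and all $|b_j|$ and $|\tilde b_j|$ are at most $\log w$. By (8), (11) and a union bound, its complement has probability $o(w^{-N})$ for every $N$. On this event,

$$\max_{j\ge2}(u_j^*)^2\le\frac{400\log^2w}{w^2},\qquad\|\tilde{\mathbf b}\|\le\sqrt2\,w\log w,\qquad J\le800\log^2w,$$

so that $K\le C\tilde S^{1/2}(\log w)^4/w$ for a constant $C$. Everywhere, $K\le x_1-\tilde a+\nu_1\le2\|\mathbf D-\mathrm E\mathbf D\|_F$, and the fourth moment of this bound is $O(w^8)$. With (12) and (13), we obtain

$$(\mathrm E[W_+^2])^{1/2}\le\sqrt2-\frac{s^4}{\sqrt2}+Cs\,\frac{(\log w)^4}{w}+O(w^{-2}).$$

The maximum over $s$ of the two middle terms is $O(w^{-4/3}(\log w)^{16/3})$. This proves (10).

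Now suppose that $\mathrm P[W>w]=\bar\Phi(w/2-z)$ with $z>0$; otherwise there is nothing to prove. By (9), $\mathrm P[W>v]\ge\bar\Phi(v/2-z)$ for $v\le w$. Since $\int_0^\infty2v\bar\Phi(v/2)\,dv=2$, there is an absolute constant $C'>0$ such that

$$\mathrm E[W_+^2]\ge\int_0^w2v\,\bar\Phi(v/2-z)\,dv\ge2-o(1/w)+C'\min(z,1).$$

By (10), $z=o(1/w)$, and hence $\bar\Phi(w/2-z)\sim\bar\Phi(w/2)$. □

**Proof of Proposition 2.** Let $\pi_0:=\mathrm P[U\le0]$ and $I:=\mathrm P[W>0,\ W^2+3b_1^2>c]$. Lemma 1 and the independence of $U$ and $\mathbf b$ give

$$\mathrm P[T>c]\le I+\mathrm E[H(\varepsilon(U))].\tag{14}$$

Lemma 3 and the independence of $W$ and $b_1$ give

$$I\le2\pi_0e^{-c/8}\,\mathrm E[e^{3b_1^2/8}]=4\pi_0e^{-c/8}.\tag{15}$$

(i) By (14), (15) and Lemma 2(ii),

$$\mathrm P[T>c]\le\pi_0\{4e^{-c/8}+H(1)\}+(1-\pi_0)\max\{\bar F_q(c),H(1),\bar F_3(c/2)\}.$$

Chernoff's bound gives $\bar F_3(c/2)\le2^{3/2}e^{-c/8}$, and Lemma 2(i) bounds $H(1)$. The result follows.

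(ii) Let $c\to\infty$ with $q\le c/2$; all remainders are uniform in $q$ and $\mathbf M$. Put $F:=\bar F_1(c/4)$, so that $F\sim4(2\pi c)^{-1/2}e^{-c/8}$.

By Lemma 3, the part of $I$ on which $b_1^2>c/4$ is at most $4e^{-c/8}\bar F_1(c/16)=o(F)$. On $b_1^2\le c/4$, Lemma 5 applies with $w=(c-3b_1^2)^{1/2}\ge t/2$. Mills' inequality and dominated convergence then give

$$I\le(1+o(1))\frac{2e^{-c/8}}{\sqrt{2\pi c}}\,\mathrm E\bigg[\frac{e^{3b_1^2/8}}{(1-3b_1^2/c)^{1/2}};\ b_1^2\le\frac c4\bigg]+o(F)=(1+o(1))F.\tag{16}$$

Let $\pi_1:=\mathrm P[U\le t/\sqrt6]$. We claim that

$$I\le(1+o(1))\pi_1F.\tag{17}$$

Write $\pi_0=\bar\Phi(z)$. Applying (9) to $-U$ gives $\pi_1\ge\bar\Phi(z-t/5)$. If $z\le t/10$, then $\pi_1\ge\Phi(t/10)\to1$, and (17) follows from (16). If $z>t/10$, then $\pi_1\ge\bar\Phi(z-t/10)\ge e^{c/200}\pi_0$, and (17) follows from (15).

When $U\le t/\sqrt6$, we have $\varepsilon(U)\ge2/3$. For $\varepsilon\ge2/3$, Lemma 2(i) gives $H(\varepsilon)\le(3/2)^{c/4}e^{-c/4}=o(F)$. Also, $\bar F_3(c/2)=o(F)$. Therefore (14), (17) and Lemma 2(ii) yield

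$$\mathrm P[T>c]\le\pi_1(1+o(1))F+(1-\pi_1)\max\{\bar F_q(c),o(F)\},$$

which proves (ii). □

**Proof of Theorem 1.** Part (i) follows from the lower bound in Proposition 1. Part (ii) follows from (iii) and the same lower bound.

For (iii), put $L:=\log(1/\alpha)\ge\log10$ and $L':=\log(5/\alpha)\le1.7L$. Let $c:=\max(c_{p,\alpha},8L')$ and $q:=p-1$. We first check that

$$q-1\le c-2L.\tag{18}$$

This is clear for $q\le5$. Next,

$$\bar F_6(6+2L)=\alpha e^{-3}\{4+L+(3+L)^2/2\}\ge\alpha.$$

The $\chi^2_{r+2}$ density $f_{r+2}$ decreases on $[r,\infty)$, and $\bar F_{r+2}=\bar F_r+2f_{r+2}$. Hence $\bar F_{r+2}(y+2)\ge\bar F_r(y)$ for $y\ge r$. By induction, $\bar F_r(r+2L)\ge\alpha$ for all even $r\ge6$. Thus $\bar F_q(q-1+2L)\ge\alpha$ for all $q\ge6$, which proves (18).

Since $\frac12\log(4/3)<0.144$, (18) gives

$$(4/3)^{(q-1)/2}e^{-c/4}\le e^{-0.106c-0.288L}\le e^{-0.848L'-0.288L}\le e^{-L'}=\alpha/5.$$

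Moreover, $4e^{-c/8}\le4\alpha/5$ and $\bar F_q(c)\le\alpha$. The bound in Proposition 2(i) increases with the dimension, so $\gamma_k(c)\le\alpha$ for all $k\le p$. Proposition 1 gives $\beta_p(c)\le\alpha$. □

**Proof of Theorem 2.** Put $L:=\log(1/\alpha)$, and let $\bar p_\alpha$ be the smallest $p$ with $c_{p,\alpha}\ge8\log(5/\alpha)$.

We start with (iii). By Cramér's theorem, for $x>1$,

$$-q^{-1}\log\bar F_q(xq)\to(x-1-\log x)/2\qquad\text{as }q\to\infty.\tag{19}$$

So, if $p\sim\kappa L$ with $\kappa>0$, then $c_{p,\alpha}\sim\kappa xL$, where $x>1$ solves $\kappa(x-1-\log x)=2$. The quantity $\kappa x=2/\{1-(1+\log x)/x\}$ is strictly increasing in $\kappa$. It equals $8$ when $x=\rho$, that is, when $\kappa=8/\rho$. Now $c_{p,\alpha}$ increases with $p$, and both $4\chi^2_{1,1-\alpha}$ and $8\log(5/\alpha)$ are equivalent to $8L$. Hence $p_\alpha$ and $\bar p_\alpha$ are both equivalent to $8L/\rho$.

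We turn to (ii), and take $\alpha$ small. For $p\ge\bar p_\alpha$, Theorem 1(ii) and Proposition 1 show that the ratio in the statement equals one.

For $p<\bar p_\alpha$, we have $p\le4L$. Since $(1-\log2)/2<1/6$, (19) provides $C>0$ such that $\bar F_{p-1}(2p)\ge Ce^{-p/6}$ for all $p\geq2$. For $p\le4L$, this is at least $C\alpha^{2/3}\ge\alpha$, so that $p\le c_{p,\alpha}/2$. Moreover, $c_{p,\alpha}\ge c_{2,\alpha}\to\infty$. Propositions 1 and 2(ii) therefore give, uniformly in $p<\bar p_\alpha$,

$$\max\{\alpha,\bar F_1(c_{p,\alpha}/4)\}\le\beta_p(c_{p,\alpha})\le\max\{\alpha,(1+o(1))\bar F_1(c_{p,\alpha}/4)\}.\tag{20}$$

This proves (ii).

It remains to prove (i). The case $p<p_\alpha$ is Theorem 1(i), and the case $p\ge\bar p_\alpha$ is Theorem 1(ii).

Let $q:=p_\alpha-1$ and $c:=c_{p_\alpha,\alpha}$. By (iii), $c\ge q\geq2$ for small $\alpha$. Let $X:=\min(\chi^2_1,2)$ and $\omega:=\mathrm EX>0$. Since $\bar F_q$ is convex on $[q-2,\infty)$, Jensen's inequality gives

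$$\bar F_{q+1}(c+\omega)\ge\mathrm E[\bar F_q(c+\omega-X)]\ge\bar F_q(c)=\alpha.$$

Hence $c_{p,\alpha}\ge c+\omega\ge4\chi^2_{1,1-\alpha}+\omega$ for every $p>p_\alpha$. As $\bar F_1(y+r)\le e^{-r/2}\bar F_1(y)$ for $y,r\ge0$, we get $\bar F_1(c_{p,\alpha}/4)\le e^{-\omega/8}\alpha$. For small $\alpha$, the right-hand side of (20) therefore equals $\alpha$ whenever $p_\alpha<p<\bar p_\alpha$. □

## References

1. Adler, M., Nordenstam, E., van Moerbeke, P.: Consecutive minors for Dyson's Brownian motions. Stochastic Process. Appl. **124**, 2023–2051 (2014)
2. Agterberg, J.: Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480 (2023)
3. Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press (2010)
4. Anderson, T.W.: Asymptotic theory for principal component analysis. Ann. Math. Statist. **34**, 122–148 (1963)
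5. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
6. Cheng, C., Wei, Y., Chen, Y.: Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise. arXiv:2001.04620 (2020)
7. Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. **7**, 1–46 (1970)
8. Hallin, M., Paindaveine, D., Verdebout, T.: Optimal rank-based testing for principal components. Ann. Statist. **38**, 3245–3299 (2010)
9. Mangoubi, O., Vishnoi, N.K.: Re-analyze Gauss: bounds for private matrix approximation via Dyson Brownian motion. arXiv:2211.06418 (2022)
10. O'Rourke, S., Vu, V., Wang, K.: Random perturbation of low rank matrices: improving classical bounds. Linear Algebra Appl. **540**, 26–59 (2018)
11. Paindaveine, D., Peralvo Maroto, L., Verdebout, T.: Rank tests for PCA under weak identifiability. Manuscript, Université libre de Bruxelles
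12. Paindaveine, D., Remy, J., Verdebout, T.: Sign tests for weak principal directions. Bernoulli **26**, 2987–3016 (2020)
13. Paindaveine, D., Remy, J., Verdebout, T.: Testing for principal component directions under weak identifiability. Ann. Statist. **48**, 324–345 (2020)
14. Paindaveine, D., Verdebout, T.: On the asymptotic behavior of the leading eigenvector of Tyler's shape estimator under weak identifiability. In: Robust and Multivariate Statistical Methods: Festschrift in Honor of David E. Tyler. Springer (2023)
15. Székely, G.J., Bakirov, N.K.: Extremal probabilities for Gaussian quadratic forms. Probab. Theory Related Fields **126**, 184–202 (2003)
16. Tyler, D.E.: Asymptotic inference for eigenvectors. Ann. Statist. **9**, 725–736 (1981)
17. Tyler, D.E.: A distribution-free M-estimator of multivariate scatter. Ann. Statist. **15**, 234–251 (1987)
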